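# Which Networks Obey the Statistical Neurodynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the retarded self-interaction from the generating functional analysis (GFA) of the continuous Hopfield model gives the statistical neurodynamics (SND). We ask whether the resulting equations are the exact theory of any network. Let $\alpha$ be the coefficient of the crosstalk noise and $\gamma$ that of the self-interaction, so that the GFA has $\gamma=\alpha$ and the SND has $\gamma=0$. For $0<\alpha\le1$, we prove that some coupling matrix reproduces the equations for $\beta N+o(N)$ random patterns and all smooth transfer functions, the linear one included, if and only if $\beta\le\gamma\le\alpha$. No symmetry, locality or norm bound is assumed. In this range the SND is exact for a noisy Hebb rule storing $o(N)$ patterns, and for no network storing extensively many. For $\alpha>1$ it is exact for bounded couplings with any $\beta<(\sqrt\alpha-1)/(\sqrt\alpha+1)$.

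**Keywords:** generating functional analysis, statistical neurodynamics, retarded self-interaction, continuous Hopfield model, non-normal matrices

Associative memories and many inference algorithms are parallel iterations on a dense random matrix. In the limit of large size, a single unit feels a signal, a Gaussian noise, and a delayed echo of its own output. The echo is called the retarded self-interaction. It is the main obstacle to solving the dynamics, and approximate theories often discard it.

Amari and Maginu introduced the SND [1], and Okada extended it to include the time correlations of the noise [2]. Gardner *et al.* derived the exact parallel dynamics of the binary Hopfield model [3], and Bollé *et al.* compared the two kinds of theory [4]. Mimura treated continuous neurons and showed that removing the self-interaction from the GFA yields Okada's equations [5]. For Gaussian couplings, Crisanti and Sompolinsky showed that the echo can be tuned through the symmetry of the matrix [6]. It is absent in sequence processing [7], for which Kawamura and Okada found the corresponding SND to be exact [8]. It is also absent in some recent nonreciprocal memories [9,10]. These models, however, do not have the noise covariance of the autoassociative SND. Approximate message passing cancels the echo by changing the update rule [11,12].

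These studies start from a network and derive its equations. Here we start from the equations. We keep the update rule, the signal and the noise covariance of ref. [5], change the strength of the self-interaction, and ask whether any coupling matrix produces the result. To our knowledge, this inverse question has not been considered. We find that, for $\alpha\le1$, the strength of the self-interaction is exactly the largest number of patterns per neuron that such a matrix can store.

We consider $P\ge1$ independent uniform patterns $\boldsymbol\xi^\mu\in\{\pm1\}^N$, with $P/N\to\beta\in[0,\infty)$. A *network* is a sequence of real $N\times N$ matrices $J$, which may depend in any way on the patterns and on further randomness. Its dynamics is

$$\boldsymbol u(s)=J\boldsymbol\sigma(s),\qquad \sigma_i(s+1)=f(u_i(s)),\qquad \sigma_i(0)=\xi_i^\mu\zeta_i. \tag{1}$$

The index $\mu$ is uniform on $\{1,\dots,P\}$, and the $\zeta_i$ are i.i.d. with finite support. Both are independent of each other and of everything else. We call $f$ *smooth* if it is $C^3$ with bounded first three derivatives.

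For $\alpha>0$ and $\gamma\in\mathbb R$, let $\mathrm E(\alpha,\gamma)$ denote the effective process

$$\begin{gathered}
\sigma(s+1)=f(u(s)),\qquad u(s)=m(s)\xi+\sqrt\alpha\,v(s)+(\Gamma\sigma)(s),\\
R=(1-G)^{-1}C(1-G^\top)^{-1},\qquad \Gamma=\gamma(1-G)^{-1}G .
\end{gathered}\tag{2}$$

Here $\xi$ is a uniform sign, $\sigma(0)=\xi\zeta$, and $v$ is an independent centered Gaussian process with covariance $R$. The order parameters are

$$m(s)=\mathbb E\,\xi\sigma(s),\qquad C(s,s')=\mathbb E\,\sigma(s)\sigma(s'),\qquad G(s,s')=\alpha^{-1/2}\,\mathbb E\frac{\partial\sigma(s)}{\partial v(s')}.$$

The equations are causal and determine the process uniquely. The GFA of ref. [5], without external field, is $\mathrm E(\alpha,\alpha)$. The SND is $\mathrm E(\alpha,0)$.

A network *obeys* $\mathrm E(\alpha,\gamma)$ if, for every smooth $f$, every law of $\zeta$ and every $t$, the empirical law of $(\xi_i^\mu,\sigma_i(s),u_i(s))_{s\le t}$ converges in probability to the law given by eq. (2). Convergence is meant weakly and with second moments. Our results are as follows.

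**Theorem 1.** *Let $0<\alpha\le1$. A network obeying $\mathrm E(\alpha,\gamma)$ exists if and only if*

$$\beta\le\gamma\le\alpha. \tag{3}$$

Necessity uses only the correlations $C(s,s')$ for $f(x)=x$ and $\zeta=\pm1$, with $m(0)=0$ and $m(0)=1$. We call this the *linear test*. For the SND the obstruction appears after a short time.

**Theorem 2.** *Let $0<\alpha<1$, $t\ge2$ and $\Delta=t\alpha^{t/2}/\sqrt{1-\alpha}$. If a network agrees with $\mathrm E(\alpha,0)$ in the linear test for $s,s'\le t$, then $\beta\le60\Delta$. Moreover, its operator norm satisfies $\|J\|^2\ge\alpha/(4\Delta)-\Delta-o(1)$ with probability tending to one.*

The restriction $\alpha\le1$ in Theorem 1 is sharp.

**Theorem 3.** *Let $\alpha>1$ and $\beta<(\sqrt\alpha-1)/(\sqrt\alpha+1)$. Some network with uniformly bounded operator norm obeys $\mathrm E(\alpha,0)$.*

We first put eq. (2) in operator form, following the creation-operator models of free probability [13]. Set $a=\sqrt\alpha$ and $b=\gamma/\sqrt\alpha$. Let $W$ be an isometry, into itself, of a closed space of square-integrable random variables containing $\xi$ and the $\sigma(s)$. Suppose that its range consists of centered jointly Gaussian variables independent of $(\xi,\sigma(0))$. For example, take the probability space generated by $\xi$, $\sigma(0)$ and an independent i.i.d. standard Gaussian sequence, and map an orthonormal basis of $L^2$ to that sequence. Then the recursion

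$$\sigma(s+1)=f(u(s)),\qquad u(s)=\mathcal T\sigma(s),\qquad \mathcal Tx=\mathbb E[\xi x]\,\xi+(aW+bW^*+WW^*)x \tag{4}$$

solves eq. (2).

Indeed, proceed by induction in time and define $v=(1-G)^{-1}W\sigma$. This process is Gaussian with covariance $R$. Since $WW^*$ projects onto the range of $W$, Gaussian integration by parts gives $WW^*\sigma=aGv$. Hence $aW\sigma+WW^*\sigma=av$, and $bW^*\sigma=\gamma G(1-G)^{-1}\sigma$, as required.

We next prove that eq. (3) is sufficient. Put

$$M=\max\{P,\lceil\gamma N\rceil,\lceil N/\log N\rceil\},\qquad K^2=\max\{\alpha N/M-1,0\}.$$

Then $M/N\to\gamma$, $K^2M/N\to\alpha-\gamma$ and $K^2=O(\log N)$. Supplement the patterns with $M-P$ independent ones, take independent standard Gaussian vectors $\boldsymbol\eta^\mu$, and define

$$J=\frac1N\sum_{\mu=1}^M\boldsymbol\xi^\mu(\boldsymbol\xi^\mu+K\boldsymbol\eta^\mu)^\top-\frac MN\,1. \tag{5}$$

This is the Hebb rule with a noisy presynaptic factor. Its Gaussian analogue is the non-Hermitian Wishart matrix [14].

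We use Han's state evolution theorem (ref. [15], Sec. 2, applied to the symmetric matrix with off-diagonal block $X$) in the following form. Let $X$ be $N\times O(N)$, and let $\sqrt NX$ have independent, centered, uniformly sub-Gaussian entries of variance one. Consider finitely many alternating products $X^\top\boldsymbol x(s)$ and $X\boldsymbol y(s)$. Each component of $\boldsymbol x(s)$ or $\boldsymbol y(s)$ is a prescribed function of the earlier products in its own row. These functions may depend on the row, but their values at zero and first three derivatives must be bounded by a power of $\log N$. Then row averages of smooth test functions of polynomial growth agree asymptotically, in probability, with those obtained by the substitutions

$$\begin{aligned}
X^\top\boldsymbol x(s)&\to w(s)+\sum_{s'}\Big[\frac1N\sum_i\mathbb E\frac{\partial x_i(s)}{\partial w'(s')}\Big]y(s'),\\
X\boldsymbol y(s)&\to w'(s)+\sum_{s'}\Big[\frac1N\sum_\mu\mathbb E\frac{\partial y_\mu(s)}{\partial w(s')}\Big]x(s').
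\end{aligned}\tag{6}$$

The processes $w$ and $w'$ are centered Gaussian, with covariances $N^{-1}\sum_i\mathbb E\,x_i(s)x_i(s')$ and $N^{-1}\sum_\mu\mathbb E\,y_\mu(s)y_\mu(s')$. In particular, the limit does not depend on the law of the entries.

By symmetry we may start from $\boldsymbol\xi=\boldsymbol\xi^1$. Let $X$ have columns $\boldsymbol\xi^\mu/\sqrt N$ for $\mu\ge2$. Use the Gram–Schmidt procedure to write $\boldsymbol\sigma(s)/\sqrt N=\sum_{k\le s}c_{sk}\boldsymbol o_k$, completing the orthonormal sequence in a fixed way if it degenerates. The state $\boldsymbol\sigma(s)$ depends on the $\boldsymbol\eta^\mu$ only through $\boldsymbol\eta^\mu\cdot\boldsymbol o_k$ with $k<s$. Therefore the numbers $g_{k\mu}=\boldsymbol\eta^\mu\cdot\boldsymbol o_k$ are i.i.d. standard Gaussians, independent of the patterns and the initial state. With $\boldsymbol g_k=(g_{k\mu})_{\mu\ge2}$, we have exactly

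$$\boldsymbol u(s)=\hat m(s)\boldsymbol\xi+X\boldsymbol y(s)-\frac MN\boldsymbol\sigma(s),\qquad \boldsymbol y(s)=X^\top\boldsymbol\sigma(s)+K\sum_{k\le s}c_{sk}\boldsymbol g_k, \tag{7}$$

where $\hat m(s)=\boldsymbol\xi\cdot\boldsymbol\sigma(s)/N+KN^{-1/2}\sum_kc_{sk}g_{k1}$. The matrix $cc^\top$ is the empirical correlation matrix.

For the moment, treat $(\hat m,c)$ in eq. (7) as deterministic parameters. Condition on $\boldsymbol\xi$, $\boldsymbol\sigma(0)$ and the $\boldsymbol g_k$, whose entries are $O(\sqrt{\log N})$ with high probability. Equation (6) gives $y=(1-G)^{-1}(w+Kcg)$, and hence

$$u=\hat m\xi+w'+\gamma\big[(1-G)^{-1}-1\big]\sigma,$$

$$\operatorname{Cov}w'=(1-G)^{-1}\big[\gamma C+(\alpha-\gamma)cc^\top\big](1-G^\top)^{-1}.$$

When $\hat m=m$ and $cc^\top=C$, this is eq. (2).

Both $\|X\|$ and $K|\boldsymbol g_k|/\sqrt N$ are bounded with high probability. The trajectory of eq. (7), divided by $\sqrt N$, is thus Lipschitz in $(\hat m,c)$ with a constant independent of $N$. So the convergence is uniform on compact parameter sets. The actual parameters are bounded in probability, by induction in $s$. All their limit points satisfy $\hat m=m$ and $cc^\top=C$, and all therefore give the same limiting process. This proves sufficiency.

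We now turn to necessity. Let $S$ be the shift $Se_n=e_{n+1}$ on $\ell^2(\{0,1,\dots\})$, and put

$$T_0=aS+bS^*+SS^*,\qquad T_1=aS+bS^*+1.$$

In the linear test the variables $W^n\sigma(0)$ are orthonormal. On their span, $\mathcal T$ acts as $T_0$ when $m(0)=0$, and as $T_1$ when $m(0)=1$.

Write $\tau=N^{-1}\operatorname{tr}$ and $\|Y\|_2^2=\tau(Y^*Y)$. We claim that, for polynomials $p$ and $q$,

$$\tau\big(q(J)^*p(J)\big)\to\langle q(T_0)e_0,p(T_0)e_0\rangle, \tag{8}$$

$$\tau\big(q(J)^*p(J)H\big)\to\beta\,\langle q(T_1)e_0,p(T_1)e_0\rangle, \tag{9}$$

where $H=N^{-1}\sum_\mu\boldsymbol\xi^\mu\boldsymbol\xi^{\mu\top}$ and the sum omits $o(P)$ patterns.

For eq. (8), take $m(0)=0$. Given $J$, the deviation $Z$ of an empirical correlation from its limit is a polynomial of degree two in independent signs. Thus $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [16]. By the Paley–Zygmund inequality, $|Z|\ge|\mathbb EZ|/2$ with conditional probability at least $1/324$. Since $Z\to0$ in probability, so does its conditional mean, which is eq. (8). For eq. (9), take $m(0)=1$. Each limit holds uniformly over all but $o(P)$ patterns. A diagonal argument gives one exceptional set for all times, and we sum over the other patterns.

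The matrix $H$ has the Marchenko–Pastur law, and $\|H\|\le(1+\sqrt\beta)^2+o(1)$ [17]. Passing to a subsequence, we fix a realization for which all these statements hold. The rest of the argument is deterministic.

At the lowest order, eqs. (8) and (9) give

$$\tau(J)\to0,\qquad \tau(J^2)\to\gamma,\qquad \tau(J^\top J)\to\alpha,\qquad \tau(JH)\to\beta.$$

Hence $|\gamma|\le\alpha$. The symmetric part of $J$ has limiting squared norm $(\alpha+\gamma)/2$, while $\|H-\beta\|_2^2\to\beta$. The Cauchy–Schwarz inequality then gives

$$\beta\le(\alpha+\gamma)/2. \tag{10}$$

This settles $\gamma=1$. From now on $\gamma<1$, $\beta<1$ and $|b|\le a\le1$.

The idea is that $B=J+\gamma$ must have $(1-\gamma)N+o(N)$ eigenvalues near zero, and that the corresponding directions are unavailable to the patterns. The model operators factorize as

$$B_0=T_0+\gamma=(b+S)(a+S^*),\qquad B_1=T_1+\gamma=(a+S^*)(b+S).$$

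Consequently, with $\tilde p(z)=[p(z)-p(0)]/z$,

$$p(B_0)=p(0)+(b+S)\,\tilde p(B_1)\,(a+S^*). \tag{11}$$

Moreover,

$$\operatorname{Re}\langle x,B_1x\rangle\ge(1-a)(1-b)\|x\|^2\ge0. \tag{12}$$

Both spectra therefore lie in the half-disc $D=\{|z|\le4,\ \operatorname{Re}z\ge0\}$. By Runge's theorem, a function holomorphic near $D$ can be approximated by polynomials, uniformly near $D$ and hence in norm at $B_0$ and $B_1$. In particular, eq. (11) applies to such functions.

Let $y_\varepsilon(z)=\varepsilon/(\varepsilon+z)$ for $0<\varepsilon\le1$. Equation (12) gives $\|y_\varepsilon(B_1)\|\le1$. Direct substitution shows that $(\varepsilon+B_1)^{-1}e_0$ has components $\chi(-a\chi)^n$, where $\chi\in(0,1)$ solves $(1-\chi)(1-\gamma\chi)=\varepsilon\chi$. Since $\gamma<1$, we have $\chi\to1$ as $\varepsilon\to0$. We obtain

$$\langle e_0,y_\varepsilon(B_0)e_0\rangle=1-\gamma\chi,\qquad \|y_\varepsilon(B_1)e_0\|^2\le\frac{\varepsilon^2\chi^2}{1-\chi}\le2\varepsilon. \tag{13}$$

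Let $\nu_N$ be the eigenvalue distribution of $B$. Schur's inequality gives $\int|p|^2d\nu_N\le\|p(B)\|_2^2$. All moments are thus bounded, and along a subsequence $\nu_N\to\nu$ with

$$\int p\,d\nu=\langle e_0,p(B_0)e_0\rangle,\qquad \int|p|^2d\nu\le\|p(B_0)\|^2.$$

Applying the second relation to powers of $p$ shows that $|p|\le\max_D|p|$ on the support of $\nu$. Since $D$ is convex, it contains the support. The first relation then extends to $y_\varepsilon$. As $|y_\varepsilon|\le1$ on $D$, dominated convergence and eq. (13) give

$$\nu(\{0\})=1-\gamma. \tag{14}$$

In particular, $\gamma\ge0$.

Because $B$ need not be normal or bounded, we must convert eq. (14) into a statement about subspaces. Fix $0<\kappa<(1-\gamma)/4$ and an integer $k>1+1/\kappa$. We repeatedly use Markov's inequality for singular values: for any matrix $Y$,

$$|Yx|\le\kappa^{-1/2}\|Y\|_2\,|x|\quad\text{on a subspace of codimension at most }\kappa N. \tag{15}$$

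Equations (11) and (12), together with $zy_\varepsilon=\varepsilon(1-y_\varepsilon)$, give

$$\|y_\varepsilon(B_0)^ke_0\|\le1+2k/\varepsilon,\qquad \|B_0^ky_\varepsilon(B_0)^ke_0\|\le2^k\varepsilon^{k-1}.$$

Take a real polynomial $p$ sufficiently close to $y_\varepsilon^k$, and put $Y=p(B)$. By eq. (8), for large $N$,

$$\|Y\|_2\le c/\varepsilon,\qquad \|B^kY\|_2\le c\,\varepsilon^{k-1},$$

where $c\ge1$ depends only on $k$. By eq. (14), at least $n=\lfloor(1-\gamma-\kappa)N\rfloor$ eigenvalues of $Y$ have modulus at least $1/2$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $Y$, and let $j=n-\lceil\kappa N\rceil$. Weyl's product inequality [18] and the inequality of the means give

$$2^{-N}\le\prod_{i\le n}s_i\le\big(N\|Y\|_2^2/j\big)^{j/2}s_j^{\,n-j}\le(\sqrt e\,c/\varepsilon)^Ns_j^{\,n-j}.$$

Thus $|Yx|\ge(\varepsilon/4c)^{1/\kappa}|x|$ on a subspace of dimension $j$. Intersect it with the subspace of eq. (15) for $B^kY$, and take the image under $Y$. On this image,

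$$|B^kx|\le\kappa^{-1/2}c\,\varepsilon^{k-1}(4c/\varepsilon)^{1/\kappa}|x|.$$

The coefficient tends to zero with $\varepsilon$. We have shown that, for every $\delta>0$ and all large $N$,

$$|B^kx|\le\delta|x|\quad\text{on a subspace of dimension at least }(1-\gamma-3\kappa)N-2. \tag{16}$$

We now separate this subspace from the patterns. The function

$$1-\frac{z^k}{(\varepsilon'+z)^k}=y_{\varepsilon'}\sum_{i<k}(1-y_{\varepsilon'})^i,$$

evaluated at $B_1$, sends $e_0$ to a vector of norm at most $2^k\sqrt{2\varepsilon'}$, by eq. (13). Approximating $(\varepsilon'+z)^{-k}$ by a real polynomial $\phi$, we obtain $q(z)=1-\phi(z)z^k$ with $\|q(B_1)e_0\|$ as small as we wish.

The eigenvectors of $H$ with eigenvalue above $(1-\sqrt\beta)^2/2$ span a space of dimension $\beta N+o(N)$. Restrict $q(B)$ to this space and apply eqs. (9) and (15). We can choose $\phi$ so that

$$|q(B)x|\le|x|/4\quad\text{on a subspace of dimension at least }(\beta-2\kappa)N.$$

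With $\phi$ fixed, $\|\phi(B)\|_2$ is bounded by eq. (8). Choose $\delta$ so that $\kappa^{-1/2}\|\phi(B)\|_2\,\delta\le1/2$. In eq. (16), require also that $B^kx$ lie in the subspace of eq. (15) for $\phi(B)$. Then

$$|q(B)x|\ge|x|/2\quad\text{on a subspace of dimension at least }(1-\gamma-4\kappa)N-2.$$

These two subspaces meet only at zero, so $\beta\le\gamma+6\kappa$. Letting $\kappa\to0$ completes the proof of Theorem 1.

For networks of bounded norm, the linear test can be replaced by any one smooth $f$ with $f(0)=0\ne f'(0)$, such as the nonmonotonic function of ref. [5]. To see this, multiply the initial state by $\varepsilon$. In eq. (4), induction and dominated convergence show that $f(u(s))-f'(0)u(s)$ has $L^2$ norm $o(\varepsilon)$. A network that follows eq. (2) for these initial states inherits this estimate. As $J$ and $\mathcal T$ are bounded, both trajectories are within $o(\varepsilon)$ of their linearizations. Equations (8) and (9) follow on letting $N\to\infty$ and then $\varepsilon\to0$.

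The proof of Theorem 2 is as follows. Equations (8) and (9) now hold for degrees at most $t$, with $b=0$, and eq. (10) gives $\beta\le1/2$. We again argue along subsequences, and omit terms that vanish as $N\to\infty$. Write

$$Y=(1-J)^{t-1}=1-QJ,\qquad Q=\sum_{n=0}^{t-2}(1-J)^n.$$

Since $T_0(1-T_0)^ne_0=a(-a)^ne_{n+1}$, we have

$$\tau(QJ)=0,\qquad \|JY\|_2=\alpha^{t/2},\qquad \|Q\|_2\le L:=t/\sqrt{1-\alpha}.$$

Put $\rho^2=\alpha^{t/2}/L$, $F=J^\top J(J^\top J+\rho^2)^{-1}$ and $\varphi=\tau(F)$. The singular value decomposition gives $\|J(J^\top J+\rho^2)^{-1}\|_2\le\sqrt\varphi/\rho$ and $\|J(1-F)\|_2\le\rho\sqrt\varphi$. Therefore

$$\varphi=\tau(FY)-\tau\big(QJ(1-F)\big)\le\sqrt\varphi\,\big(\alpha^{t/2}/\rho+L\rho\big),$$

so that $\varphi\le4\Delta$. The norm bound follows from $\alpha=\|J\|_2^2\le(\|J\|^2+\rho^2)\varphi$ and $\rho^2\le\Delta$.

Next, $J=F'J+J(1-F)$, where $F'=JJ^\top(JJ^\top+\rho^2)^{-1}$ and $\|F'\|_2^2\le\varphi$. Hence

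$$\begin{aligned}
\beta=\tau(JH)&\le\|H\|^{1/2}\|F'\|_2\|JH^{1/2}\|_2+\rho\sqrt\varphi\,\|H\|_2\\
&\le\sqrt{\beta\varphi}\,\Big[(1+\sqrt\beta)\sqrt{1+\alpha}+\rho\sqrt{1+\beta}\Big].
\end{aligned}$$

The bracket is less than $\sqrt{15}$. Thus $\beta\le60\Delta$, which proves Theorem 2.

Finally, we prove Theorem 3. Adding patterns if necessary, assume $\beta>0$. Let $\lambda$ be the uniform probability measure on the circle $|z-1|=a$. Since $a>1$, the origin lies inside the circle. Its harmonic measure is $d\omega=(\alpha-1)|z|^{-2}d\lambda$, and $\int p\,d\omega=p(0)$. With $b=0$ we have $\|p(T_1)e_0\|^2=\int|p|^2d\lambda$, and eq. (11) gives

$$\begin{aligned}
\|p(T_0)e_0\|^2&=|p(0)|^2+\alpha\int|\tilde p|^2d\lambda\\
&=\int|p|^2d\omega+\frac1{2(\alpha-1)}\iint|p(z)-p(z')|^2d\omega(z)\,d\omega(z').
\end{aligned}\tag{17}$$

The density of $\omega$ is at least $(a-1)/(a+1)>\beta$. We can therefore fix $\varepsilon>0$ such that $(1-\varepsilon)\omega-\beta\lambda$ is a positive measure.

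Construct a deterministic matrix $A=A_1\oplus A_2$ as follows. The block $A_1$ is normal of size $P$, with limiting spectral law $\lambda$. The block $A_2$ has a normal part whose eigenvalues, each weighted by $1/N$, converge to $(1-\varepsilon)\omega-\beta\lambda$. Its remaining $\varepsilon N+o(N)$ dimensions consist of blocks

$$\begin{pmatrix}z&\ell(z-z')\\0&z'\end{pmatrix},\qquad \ell^2=\frac1{\varepsilon(\alpha-1)},$$

with $(z,z')$ asymptotically distributed as $\omega\otimes\omega$. Complex entries are represented by real $2\times2$ matrices, and $O(1)$ leftover dimensions are filled with zeros. Applying $p$ to a triangular block gives the corner entry $\ell[p(z)-p(z')]$. By eq. (17), for real polynomials $p$,

$$\|p(A)\|_2\to\|p(T_0)e_0\|,\qquad P^{-1}\operatorname{tr}p(A_1)^\top p(A_1)\to\|p(T_1)e_0\|^2. \tag{18}$$

Let $V$ be the span of the patterns, which has dimension $P$ with probability tending to one. Set $J=OAO^\top$, where $O$ is uniform among the orthogonal matrices mapping the first block onto $V$. This network has bounded norm.

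We analyze it by the conditioning method [19,12]. If a Haar isometry has been revealed on a subspace of bounded dimension, it remains Haar between the orthogonal complements. The images of finitely many new orthogonal vectors are then, up to scaling and negligible errors, fresh Gaussian vectors in the target space. Below, inner products are divided by $N$.

Suppose first that $\boldsymbol\xi^2,\dots,\boldsymbol\xi^P$ are Gaussian, while $\boldsymbol\xi=\boldsymbol\xi^1$ is binary. Then $\boldsymbol x_0=O^\top\boldsymbol\xi$ is uniform on a sphere in the first block. Given $\boldsymbol x_0$, the matrix $O$ is Haar subject to $O\boldsymbol x_0=\boldsymbol\xi$. Put

$$q_n(z)=[(z-1)/a]^n,\qquad p_0=1,\qquad p_n(z)=zq_{n-1}(z)/a\quad(n\ge1),$$

so that $q_n(T_1)e_0=p_n(T_0)e_0=e_n$. By eq. (18) and concentration of quadratic forms, the vectors $q_n(A)\boldsymbol x_0$ with $n\le t+1$ are asymptotically orthonormal. Revealing $O$ on them gives a chain $q_n(J)\boldsymbol\xi$, whose members of level $n\ge1$ are asymptotically independent standard Gaussian vectors.

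At each time $s\le t$, split $\boldsymbol\sigma(s)$ into its projection on the revealed space and a remainder. If the remainder vanishes in the limit, discard it. Otherwise normalize it to $\boldsymbol r$. The vector $O^\top\boldsymbol r$ is uniform on a sphere of bounded codimension. By eq. (18), the vectors $p_n(A)O^\top\boldsymbol r$ with $n\le t+1$ are asymptotically orthonormal and orthogonal to all earlier revealed vectors. Revealing $O$ on them gives a new chain $p_n(J)\boldsymbol r$, again with fresh Gaussian members at levels $n\ge1$.

By induction, all these vectors have a joint limiting empirical law. Continue the limiting chains with independent Gaussians, and let $W$ shift each chain by one level. The recurrences

$$zq_n=q_n+aq_{n+1},\qquad zp_0=ap_1,\qquad zp_n=p_n+ap_{n+1}\quad(n\ge1)$$

show that $J$ acts as $\mathcal T$, with $b=0$, on levels at most $t$. Inductively, $\sigma(s)$ depends only on $\xi$, $\sigma(0)$ and Gaussians of level at most $s$, so it has no component of higher level. The limit thus satisfies eq. (4), and is the SND.

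It remains to restore the binary patterns. Given the patterns, $O$ consists of independent Haar isometries $O_1$ and $O_2$ onto $V$ and $V^\perp$. Let $\Pi$ be the projection onto $V$. Apply the conditioning method to each product with $O_j^\top$ or $O_j$ separately, discarding negligible remainders as before. A product with $O_j^\top$ is a combination of revealed vectors and a fresh Gaussian vector in block $j$. A product with $O_j$ is a combination of revealed vectors and $\Pi\boldsymbol g$ or $(1-\Pi)\boldsymbol g$, with $\boldsymbol g$ a fresh Gaussian vector. The coefficients are fixed functions of the limiting inner products.

Inside the blocks, every vector is then a sum of polynomials in $A_j$ applied to independent Gaussian vectors, and its inner products do not involve the patterns. On the neuron side, every vector is obtained from $\boldsymbol\xi$, $\boldsymbol\sigma(0)$ and independent Gaussian vectors by linear combinations, applications of $f$, and products with $\Pi$.

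It suffices to show that such a finite computation has the same limit for binary and Gaussian patterns. Since $\beta<1$, the nonzero eigenvalues of $\boldsymbol\xi\boldsymbol\xi^\top/N+XX^\top$ stay in a compact subset of $(0,\infty)$ in both cases [17]. Here $X$ contains the other $P-1$ patterns, divided by $\sqrt N$. Thus $\Pi$ is approximated in norm by fixed polynomials in this matrix. Replace each overlap with $\boldsymbol\xi$ by its limit, in order of occurrence. Equation (6) then applies and gives the same limit in both cases. By induction the coefficients also agree. This proves Theorem 3.

In summary, for $\alpha\le1$ we have determined which strengths of the retarded self-interaction are compatible with the signal and noise of the Hopfield model. The term can be weakened at will, but it cannot change sign, and a network in which its strength is $\gamma$ stores at most $\gamma N+o(N)$ patterns. The noisy Hebb rule of eq. (5) attains this bound, and realizes the SND at $\gamma=0$. For $\alpha>1$ the origin enters the spectral disc of the SND, and extensive storage becomes possible without self-interaction. We have not determined the largest load for $\alpha>1$, nor whether agreement for the single function $f=\operatorname{sgn}$ already forces eq. (3).
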